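# Maximin $D$-Efficient Designs for Logistic Regression on the Ball

Claude

*Autonomous unpublished manuscript*

*Abstract:* Locally $D$-optimal designs for binary response on the $k$-dimensional ball depend on the unknown parameter. We solve the standardized maximin problem for the first-order logit model over generalized designs. The parameter region may be any rotation invariant set with bounded slopes which allows, for each slope vector, an intercept at least as large in absolute value as the length of that vector. For every $k\ge3$ the uniform distribution on the sphere is maximin, however large the bound on the slopes is. If the slopes range over a ball and the intercept is unrestricted, it is the only maximin design, and its efficiency is given in closed form. For $k=2$ it fails to be maximin when large slopes are allowed. Once $k$ exceeds an absolute constant, its optimality extends to all symmetrical log-concave intensity functions vanishing at infinity, including that of the probit model.

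## 1 Introduction

Optimal designs for linear models on the ball go back to Kiefer (1961). For generalized linear models Radloff and Schwabe (2019a, 2019b, 2023) found locally $D$-optimal designs which consist of two parallel orbits on the sphere. The orbits are perpendicular to the slope vector, and their positions depend on its length and on the intercept. These are the quantities which the experiment is meant to estimate. The papers of 2019 therefore close by asking for designs under robust criteria such as maximin efficiency.

The standardized maximin criterion (Müller, 1995; Dette, 1997) is rarely solved explicitly. For the logit model with one covariate, minimax designs have been computed numerically (Sitter, 1992; King and Wong, 2000); see Idais (2026) for recent work on robustness in single-factor models. With several covariates robust designs are usually found by algorithms (Woods et al., 2006). For two-level factorials Yang et al. (2012) showed that uniform allocation maximizes a lower bound for the determinant. Braess and Dette (2007) proved for many models that the support of a maximin design grows without bound as the parameter interval is enlarged. One would thus expect the solution to depend on the parameter region in a complicated way.

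We show that for the logit model on a ball of dimension $k\ge3$ a single design, the uniform distribution on the sphere, is maximin for all regions which satisfy conditions (B1)–(B3) below. The result is not asymptotic. The main step is to prove that the efficiency of this design can only fall when the intercept moves away from zero. Here the symmetry of the two optimal orbits, established by Radloff and Schwabe (2023), is essential.

Sections 2 and 3 describe the model and the known results. Section 4 treats the logit model for $k\ge3$. Section 5 shows that $k=2$ is an exception and covers other links in high dimension. The proofs are in Appendix B.

## 2 General Model Description

Let $k\ge2$ and $p=k+1$. The design region is the unit ball $\mathbb B_k$, the regression function is $\boldsymbol f(\boldsymbol x)=(1,x_1,\dots,x_k)^\top$, and the parameter $\boldsymbol\beta=(\beta_0,\tilde{\boldsymbol\beta})$ consists of an intercept and a slope vector. A (generalized) design $\xi$ is a probability measure on $\mathbb B_k$. Its information matrix and its $D$-efficiency are

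$$\boldsymbol M(\xi,\boldsymbol\beta)=\int\lambda(\boldsymbol f^\top\boldsymbol\beta)\,\boldsymbol f\boldsymbol f^\top\,\mathrm d\xi,\qquad \mathrm{Eff}_D(\xi,\boldsymbol\beta)=\left(\frac{\det\boldsymbol M(\xi,\boldsymbol\beta)}{\max_{\xi'}\det\boldsymbol M(\xi',\boldsymbol\beta)}\right)^{1/p}.$$

Unless stated otherwise, the intensity function is that of the logit model, $\lambda(z)=1/(2+2\cosh z)$.

**Definition 1.** A design is *maximin* for a non-empty set $\mathcal B\subset\mathbb R^{k+1}$ if it maximizes $\inf_{\boldsymbol\beta\in\mathcal B}\mathrm{Eff}_D(\xi,\boldsymbol\beta)$ among all designs.

We impose three conditions on the parameter region.

- **(B1)** $\mathcal B$ is invariant under orthogonal transformations of $\tilde{\boldsymbol\beta}$.
- **(B2)** $\|\tilde{\boldsymbol\beta}\|$ is bounded on $\mathcal B$.
- **(B3)** For each $(\beta_0,\tilde{\boldsymbol\beta})\in\mathcal B$ there is $(\beta_0',\tilde{\boldsymbol\beta})\in\mathcal B$ with $|\beta_0'|\ge\|\tilde{\boldsymbol\beta}\|$.

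By (B1) the direction of the effect is unknown. By (B3) it is not certain that the hyperplane of median response cuts the interior of the ball. Examples are

$$\mathcal B(b_{\max},R_{\max})=\{|\beta_0|\le b_{\max},\ \|\tilde{\boldsymbol\beta}\|\le R_{\max}\},\qquad 0<R_{\max}<\infty,\quad R_{\max}\le b_{\max}\le\infty,$$

and the region $\{|\beta_0|\le\|\tilde{\boldsymbol\beta}\|\le R_{\max}\}$, in which the median response is attained somewhere on the ball.

The uniform distribution on the sphere of radius $r$ is denoted by $\sigma_r$, and $\sigma=\sigma_1$. The first coordinate $T$ of a point drawn from $\sigma$ has density $\gamma(t)\propto(1-t^2)^{(k-3)/2}$.

## 3 Prior Results

Put $R=\|\tilde{\boldsymbol\beta}\|$ and $b=|\beta_0|$. Since $\lambda$ is even, an orthogonal transformation reduces the linear predictor to $y-b$ with $y=Rx_1\in[-R,R]$. We write

$$q(y)=\lambda(y-b),\qquad \rho(y)=R^2-y^2,$$

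omit $\boldsymbol\beta$ from the notation, and let $D^*$ be the maximal determinant. By the equivalence theorem of Kiefer and Wolfowitz (1960), the sensitivity function $\psi=q\,\boldsymbol f^\top\boldsymbol M(\xi)^{-1}\boldsymbol f$ of a locally $D$-optimal design is at most $p$, with equality on the support.

Let $R>0$, and consider a design on the sphere which is uniform on each orbit $\{y=\text{const}\}$. If $\xi_1$ is the marginal distribution of $y$, then by Radloff and Schwabe (2019a)

$$\det\boldsymbol M(\xi)=\frac{(k-1)^{1-k}}{2R^{2k}}\iint(y-y')^2q(y)q(y')\,\xi_1(\mathrm dy)\,\xi_1(\mathrm dy')\,\Big(\int q\rho\,\mathrm d\xi_1\Big)^{k-1}.\tag{3.1}$$

On the sphere $\psi/q$ is then a polynomial in $y$ of degree at most two.

**Theorem 1** (Radloff and Schwabe, 2019a, 2019b)**.** *Let $k\ge2$ and $R>0$.*

*(a) In the logit model there is a locally $D$-optimal design of this form whose marginal $\xi_1^*$ has exactly two support points.*

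*(b) For the Poisson intensity $q(y)=e^y$ the design of this form with weight $1/p$ at $x_1=1$ and weight $k/p$ at $x_1=t_R$ is locally $D$-optimal, where*

$$t_R=\frac{-1+\sqrt{1-2R/k+R^2}}{R}\quad\text{solves}\quad kR(1-t^2)=2(1+kt).$$

The next lemma restates the case distinction and the symmetry found in Radloff and Schwabe (2023). We need the two alternatives to be exhaustive, so a short proof is included.

**Lemma 1.** *Let $b>0$ in Theorem 1(a). Then one of the following holds.*

*(a) (Pole case) $\xi_1^*$ has weight $1/p$ at $R$ and weight $k/p$ at a point $y_*\in(-R,R)$ with*

$$k\,\frac{q'(y_*)}{q(y_*)}=\frac{k+1}{R-y_*}-\frac{k-1}{R+y_*}.\tag{3.2}$$

*(b) (Two-orbit case) The support points of $\xi_1^*$ are $b\pm r$ with $0<r<R-b$.*

## 4 Maximin Design for the Logit Model

The efficiency of $\sigma$ depends only on $b$ and $R$, and we denote it by $E(b,R)$. Efficiencies and sensitivity functions are unchanged when $q$ is replaced by $q/q(0)$, which tends to $e^y$ as $b\to\infty$. They therefore extend continuously to $b=\infty$, where they are those of Poisson regression.

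We compare the numerator and the denominator of $E$ with a common third quantity. Let

$$Q_n=\int_{-R}^Rq(y)\,\rho(y)^{(n-3)/2}\,\mathrm dy.$$

**Lemma 2.** *For $k\ge3$ and $R>0$ the ratio $\det\boldsymbol M(\sigma)/(Q_3^2Q_5^{k-1})$ is non-increasing in $b\ge0$. The same holds for the variance of the density $q/Q_3$ on $[-R,R]$.*

**Lemma 3.** *For $k\ge3$ and $R>0$ the ratio $D^*/(Q_3^2Q_5^{k-1})$ is non-decreasing in $b\ge0$.*

Dividing the first ratio by the second, and noting that $E(b,0)$ is constant, gives the central result.

**Theorem 2.** *In the logit model with $k\ge3$ the efficiency $E(b,R)$ is non-increasing in $b\in[0,\infty]$ for every $R\ge0$.*

To compare $\sigma$ with other designs we use the usual averaging over the group. Put

$$S(r)=\operatorname{tr}\big(\boldsymbol M(\sigma)^{-1}\boldsymbol M(\sigma_r)\big),\qquad 0\le r\le1,$$

so that $S(1)=p$. Fix $\beta_0$ and $R$, and let the direction of $\tilde{\boldsymbol\beta}$ be uniformly distributed. The inequality between the geometric and the arithmetic mean gives, for every design $\xi$,

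$$\mathbb E\,\frac{\mathrm{Eff}_D(\xi,\boldsymbol\beta)}{E(b,R)}\le\frac1p\,\mathbb E\operatorname{tr}\big(\boldsymbol M(\sigma,\boldsymbol\beta)^{-1}\boldsymbol M(\xi,\boldsymbol\beta)\big)=\frac1p\int S(\|\boldsymbol x\|)\,\xi(\mathrm d\boldsymbol x).\tag{4.1}$$

**Lemma 4.** *For $k\ge3$ and $R\le b\le\infty$ we have $S(r)<p$ for all $r\in[0,1)$.*

So interior points do not help at those parameters which, by Theorem 2, are the least favourable ones.

**Theorem 3.** *Consider the logit model with $k\ge3$.*

*(a) If $\mathcal B$ satisfies (B1)–(B3), then $\sigma$ is maximin for $\mathcal B$. Every maximin design is concentrated on the sphere, so $\sigma$ is the only rotation invariant one.*

*(b) For $\mathcal B(\infty,R)$ with $R>0$ the design $\sigma$ is the only maximin design. With $L(R)=\mathbb E\,e^{RT}$ the maximin efficiency is*

$$E(\infty,R)=p\left(\frac{(k-1)^{k-1}\,(LL''-L'^2)\,(L'/R)^{k-1}}{k^k\,e^{R(1+kt_R)}\,(1-t_R)^{k+1}(1+t_R)^{k-1}}\right)^{1/p}.$$

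For $k=3$ we have $L(R)=\sinh R/R$. The maximin efficiencies for $R=0.5$, $1$ and $2$ are about $0.976$, $0.903$ and $0.702$.

**Remark 1.** Condition (B3) cannot simply be omitted. On $\{\beta_0=0,\ \|\tilde{\boldsymbol\beta}\|=R\}$ we have $S(0)=\lambda(0)/\mathbb E\lambda(RT)$, which exceeds $p$ for large $R$. A small weight at the centre then improves $\sigma$ on this whole region.

**Remark 2.** Exact designs come arbitrarily close to the maximin value. A spherical $n$-design $\xi$ is an exact design on the sphere which has the same moments as $\sigma$ up to degree $n$. It exists for every $n$ (Seymour and Zaslavsky, 1984). If a polynomial of degree $n-2$ approximates $q$ with relative error $\eta<1$, then $\boldsymbol M(\xi)\succeq\frac{1-\eta}{1+\eta}\boldsymbol M(\sigma)$. Under (B2) the functions $q(Rx_1)/q(0)$ lie in a compact family of positive continuous functions. Hence $\eta\to0$ uniformly on $\mathcal B$ as $n\to\infty$.

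## 5 Dimension Two and Other Link Functions

The restriction on the dimension in Theorem 3 is sharp. Let $\xi_A$ be the projection onto the disc of the uniform distribution on the unit sphere in $\mathbb R^3$. By Archimedes' theorem all its one-dimensional marginals are uniform, a property familiar from Tarski's plank problem.

**Theorem 4.** *Consider the logit model with $k=2$. For all sufficiently large $R_{\max}$ the design $0.9\,\xi_A+0.1\,\sigma$ has a strictly larger minimal efficiency on $\mathcal B(b_{\max},R_{\max})$ than $\sigma$, for every $b_{\max}$.*

In high dimension the special form of the logit intensity is not needed.

**Theorem 5.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, and let $\lambda$ be positive, even and log-concave with $\lambda(z)\to0$ as $z\to\infty$. Then $\sigma$ is maximin for every $\mathcal B$ which satisfies (B1)–(B3).*

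Log-concavity is condition (A4) in Radloff and Schwabe (2023). As noted there, it holds for the probit intensity.

## 6 Conclusion

For logistic regression on a ball of dimension at least three, the maximin problem has the same solution for all regions satisfying (B1)–(B3). The experimenter therefore need not specify the bound on the slopes. By equivariance the results carry over to ellipsoids, with the parameter region transformed accordingly.

Some questions remain. We have not computed $k_0$, and the probit model in low dimension is not settled here. The exact maximin design for $k=2$ is not determined either. It would also be useful to know how many runs an exact design needs to come within a given distance of the maximin value.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $p$, $R$, $b$ | $k+1$, length of the slope vector, absolute value of the intercept |
| $q(y)$, $\rho(y)$ | $\lambda(y-b)$, $R^2-y^2$ |
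| $s(y)$ | $q'(y)/q(y)=\tanh((b-y)/2)$ |
| $s_n$ | mean of $s$ under the density $q\rho^{(n-3)/2}/Q_n$ |
| $\varphi(z)$ | $z\coth(z/2)$ |
| $T$, $\gamma$ | first coordinate under $\sigma$ and its density |
| $\preceq$, $\mathbb I$ | Loewner order, identity matrix |

Other symbols are local to the proof in which they occur.

## Appendix B Proofs

In the logit model $\partial_bq=-sq$ and $s'=-2q=-(1-s^2)/2$. Hence $s_n=-\partial_b\log Q_n$, and

$$\int_{-x}^xq=\frac{\sinh x}{\cosh x+\cosh b},\qquad\frac{\int_{-x}^xsq}{\int_{-x}^xq}=\frac{s(x)+s(-x)}2=\frac{\sinh b}{\cosh x+\cosh b}.\tag{B.1}$$

We also use the partial fraction expansion

$$\varphi(z)=2+\sum_{n\ge1}\frac{4z^2}{z^2+4\pi^2n^2}.\tag{B.2}$$

It shows that $\varphi$ is an increasing concave function of $z^2$ with initial slope $1/6$, and that $\varphi(z)\ge2+z^2/6-z^4/360$.

### Proof of Lemma 1

Let the support points be $c\pm r$ with $r>0$. The function $\Delta=1/q-\psi/(pq)$ is non-negative on $[-R,R]$ and vanishes at $c\pm r$. It differs from $2\cosh(y-b)$ by a polynomial of degree at most two. The functional

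$$\Delta\mapsto\Delta'(c+r)+\Delta'(c-r)-\frac{\Delta(c+r)-\Delta(c-r)}r$$

annihilates such polynomials. Therefore

$$\Delta'(c+r)+\Delta'(c-r)=4\sinh(c-b)\Big(\cosh r-\frac{\sinh r}r\Big).$$

Suppose $c+r<R$. Then $\Delta'(c+r)=0$ and $\Delta'(c-r)\ge0$, so $c\ge b>0$. Hence $c-r>-R$ and $\Delta'(c-r)=0$, which gives $c=b$.

Suppose $c+r=R$, and let $w$ be the weight there and $y$ the other support point. Then (3.1) is proportional to $w(1-w)^kq(R)q(y)^k(R-y)^{k+1}(R+y)^{k-1}$. Maximizing gives (a). ∎

### Proof of Lemma 2

Let $b>0$. For $n>3$ we have $\rho(y)^{(n-3)/2}=(n-3)\int_{|y|}^Rx\rho(x)^{(n-5)/2}\mathrm dx$. So by (B.1), $s_n$ is a weighted mean over $x\in[0,R]$ of the decreasing function $\sinh b/(\cosh x+\cosh b)$, whose value at $R$ is $s_3$. Raising $n$ multiplies the weight by a decreasing function. Thus

$$0<s_3\le s_5\le s_{k+2}.\tag{B.3}$$

By (3.1), $\det\boldsymbol M(\sigma)$ is a constant multiple of $\Gamma Q_{k+2}^{k-1}$, where

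$$\Gamma=\iint K(y,y')q(y)q(y')\,\mathrm dy\,\mathrm dy',\qquad K(y,y')=(y-y')^2\big(\rho(y)\rho(y')\big)^{(k-3)/2}.$$

The variance in the lemma is $\Gamma/(2Q_3^2)$ for $k=3$. So both assertions follow from $-\partial_b\log\Gamma\ge2s_3$.

Let $y(u)$, $0\le u\le1$, be the quantile function of $q/Q_3$. Then $s(y(u))=s_3+Q_3(1-2u)$, and we have to show

$$\iint(1-u-v)\,K(y(u),y(v))\,\mathrm du\,\mathrm dv\ge0.$$

It suffices to prove $K(y(u),y(v))\ge K(y(1-v),y(1-u))$ for $u<v$ with $u+v<1$.

The derivative $y'=4Q_3/(1-s^2)$ is proportional to $1/((a+u)(a'+1-u))$, where $a=(1-s_3-Q_3)/(2Q_3)>0$ and $a'=a+s_3/Q_3>a$. The logarithmic derivative of $y'(u)/y'(1-u)$ is

$$\frac1{a'+u}+\frac1{a'+1-u}-\frac1{a+u}-\frac1{a+1-u}<0.$$

This has two consequences.

First, $y'(u)-y'(1-u)$ is antisymmetric about $1/2$ and positive on $(0,1/2)$. Integrating over $[u,v]$ gives $y(v)-y(u)\ge y(1-u)-y(1-v)$.

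Second, the ratio of integrals $A(u)=(y(u)-y(0))/(y(1)-y(1-u))$ is decreasing. Since $\rho(y(u))=(y(u)-y(0))(y(1)-y(u))$,

$$\frac{\rho(y(u))\,\rho(y(v))}{\rho(y(1-u))\,\rho(y(1-v))}=\frac{A(u)}{A(1-v)}\cdot\frac{A(v)}{A(1-u)}\ge1.$$

As $k\ge3$, the inequality for $K$ follows. ∎

The proof of Lemma 3 needs an auxiliary result.

**Lemma 5.** *Let $b,R>0$, let $y_0$ maximize $q\rho$ on $[-R,R]$, and put $g_0=s(y_0)=2y_0/\rho(y_0)$. Then $0<y_0<b$ and $s_5\ge g_0$.*

### Proof of Lemma 5

The function $q\rho$ is log-concave and increasing at $0$. So $y_0>0$, $0<g_0<1$ and $y_0<b$. Write $g=g_0$ and

$$H(x)=e^{-gx}\frac{q(y_0+x)}{q(y_0)},\qquad P(x)=e^{gx}\frac{\rho(y_0+x)_+}{\rho(y_0)}=e^{gx}\Big(1-gx-\frac{x^2}{\rho(y_0)}\Big)_+.$$

Both functions are log-concave, take their maximum $1$ at $0$, and vanish at $\pm\infty$. For $0<l<1$ define $\alpha_l,\alpha_l'>0$ by $H(-\alpha_l)=H(\alpha_l')=l$. Then $s_5-g$ is a positive multiple of

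$$\int PH'\,\mathrm dx=\int_0^1\big(P(-\alpha_l)-P(\alpha_l')\big)\,\mathrm dl.$$

For $\alpha>0$ put $A=1/\alpha$, $B=A+2g/3$ and $\alpha^*=1/B$, so that $\mathrm d\alpha^*/\mathrm d\alpha=A^2/B^2$. We show

$$H(\alpha^*)\ge H(-\alpha)\qquad\text{and}\qquad P(\alpha^*)\le P(-\alpha).$$

The first inequality gives $\alpha_l'\ge\alpha_l^*$. The second then gives $P(\alpha_l')\le P(-\alpha_l)$, which proves the lemma.

By the addition formula for $\tanh$, we have $(\log H)'(x)=-(1-g^2)/(\coth(x/2)-g)$. So the derivative of $\log H(\alpha^*)-\log H(-\alpha)$ in $\alpha$ is non-negative if

$$B^2\coth\frac1{2B}-A^2\coth\frac1{2A}\ge g(A^2+B^2).$$

By (B.2), $A^2\coth\frac1{2A}-2A^3=\sum_n4A^3/(1+4\pi^2n^2A^2)$ is increasing in $A$. The left side is therefore at least $2(B^3-A^3)\ge\frac43g(A^2+B^2)$. Integration from $\alpha=0$ gives the first inequality.

For the second we may assume $P(\alpha^*)>0$, so that $B>g$. With $P_0(x)=e^{gx}(1-gx)$,

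$$\frac{\mathrm d}{\mathrm d\alpha}\log\frac{P_0(-\alpha)}{P_0(\alpha^*)}=g^2\Big(\frac{A^2}{B^2(B-g)}-\frac1{A+g}\Big)\ge0,$$

because $A^2(A+g)-B^2(B-g)=4g^3/27$. Hence $P_0(\alpha^*)\le P_0(-\alpha)$. The factor $P/P_0$ equals $1-1/(\rho(y_0)B(B-g))$ at $\alpha^*$ and $1-1/(\rho(y_0)A(A+g))$ at $-\alpha$. Since $B(B-g)\le A(A+g)$, the second inequality follows. ∎

### Proof of Lemma 3

The function $\log D^*$ is locally Lipschitz in $b$. Let $b>0$ be a point where it is differentiable, and put $g=\int s\,\mathrm d\xi_1^*$. The derivative there equals that of $\log\det\boldsymbol M(\xi^*)$ with the optimal design held fixed, which is $-\int s\psi\,\mathrm d\xi^*=-pg$. So it suffices to prove

$$pg\le2s_3+(k-1)s_5.\tag{B.4}$$

**Step 1: the pole case.** Here $pg=s(R)+ks(y_*)$, and $2s_3=s(R)+s(-R)$ by (B.1). Put $U(y)=s(-R)-s(y)$. By Lemma 5 it suffices to show $kU(y_*)\ge(k-1)U(y_0)$. Let

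$$Y(y)=\frac{R+y}R\Big(1-\frac{R-y}2s(y)\Big)=1-\frac{\rho(y)}{2R}(\log q\rho)'(y).$$

Then $Y(y_0)=1$, and $Y(y_*)=(k-1)/k$ by (3.2). In particular $y_*<y_0$. It remains to show that $Y/U$ is non-decreasing on $[y_*,y_0]$.

Put $a=(R+y)/2$ and $c=(R-y)/2$. Since $U$ is proportional to $\sinh a/\cosh\frac{b-y}2$,

$$\frac YU\propto\frac a{\sinh a}\,Z,\qquad Z=(1-cs)\cosh\frac{b-y}2,\qquad Z'=\frac c2\cosh\frac{b-y}2.$$

Thus $Z>0$ on $[y_*,y_0]$, and

$$2\Big(\log\frac YU\Big)'=\frac1{1/c-s}-\Big(\coth a-\frac1a\Big).$$

For $y\le y_0$ we have $2s\ge1/c-1/a$, so $0<1/c-s\le s+1/a\le1+1/a$. Moreover

$$\coth a-1=\frac2{e^{2a}-1}\le\frac1{a(1+a)},\qquad\text{that is,}\qquad\coth a-\frac1a\le\frac1{1+1/a}.$$

So the derivative is non-negative.

**Step 2: identities in the two-orbit case.** Let $\xi_1^*$ have weight $(1\mp\theta)/2$ at $b\pm r$. Write $\varphi=\varphi(r)$, so that $s(y)=(b-y)/\varphi$ on the support. Put

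$$\delta=r\theta=\varphi g,\qquad\mu=b-\delta,\qquad v=r^2-\delta^2,\qquad X=R^2-\mu^2,\qquad\tau=X-v.$$

Thus $\mu$ and $v$ are the mean and the variance of $\xi_1^*$, and $\tau=\int\rho\,\mathrm d\xi_1^*$. Further put

$$\varepsilon=\frac2{k-1}\le1,\qquad G=(1+\varepsilon)g,\qquad\omega=\frac\mu b,\qquad W=X-\omega\varphi.$$

The intensity has the same value at both support points. The determinant (3.1) is stationary under a shift of these points and under a dilation about $\mu$. This gives

$$pg=\frac{2(k-1)\mu}\tau,\qquad v\Big(\frac p\varphi+\frac{2(k-1)}\tau\Big)=2.$$

The first equation reads $2\mu=G\tau$. Since $\mu+\delta=b>0$, the numbers $g,\mu,\delta,\theta$ are positive, and $0<\omega<1$. Comparing $\mu$ with $\delta$ gives $2\omega\varphi=(1+\varepsilon)(1-\omega)\tau$. The bracket in the second equation equals $pg(1/\delta+1/\mu)=p/(\omega\varphi)$. Hence

$$v=\frac{\varepsilon\omega\varphi}{1+\varepsilon},\qquad W=\frac{1+\omega}2\,\tau,\qquad2\mu=g(X+\varepsilon W).\tag{B.5}$$

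Also $p=\psi(b+r)=2/(1-\theta)+(k-1)\rho(b+r)/\tau>2/(1-\theta)$, so

$$\theta<\frac1{1+\varepsilon},\qquad G<\tanh\frac r2.\tag{B.6}$$

Let $\mu_3$ be the mean of the density $q/Q_3$, and put $d=R-b>r$. The contributions of $|y-b|\le d$ to $b-\mu_3$ and to $s_3$ cancel by symmetry. Therefore

$$b-\mu_3=\Phi s_3,$$

where $\Phi$ is the mean of $\varphi(z)$ over $[d,R+b]$ with weight $\lambda(z)\tanh(z/2)=-\lambda'(z)$. Put $\Lambda=\Phi-\varphi>0$. In Step 4 we prove

$$\Lambda\Big(2+\omega+\frac{4\mu^2}X\Big)\le W.\tag{B.7}$$

**Step 3: (B.7) implies (B.4).** With $\kappa=s_3/g>0$, inequality (B.4) reads

$$s_5\ge g+\varepsilon g(1-\kappa).\tag{B.8}$$

For $\kappa\ge1$ this follows from (B.3). Two cases remain.

*Case $\kappa\le\varphi/\Phi$.* Then $\mu_3-\mu=g(\varphi-\kappa\Phi)\ge0$. Integration by parts and (B.5) give

$$s_5=\frac{2\int yq}{\int\rho q}\ge\frac{2\mu_3}{R^2-\mu_3^2}\ge\frac{2\mu_3}X=\frac gX\big(X+\varepsilon W+2(\varphi-\kappa\Phi)\big).$$

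So (B.8) holds if $2(\varphi-\kappa\Phi)+\varepsilon(\kappa X-\omega\varphi)\ge0$. This expression is affine in $\kappa$. At $\kappa=0$ it equals $(2-\varepsilon\omega)\varphi>0$. At $\kappa=\varphi/\Phi$ it has the sign of $X-\omega\Phi=W-\omega\Lambda$, which is positive by (B.7).

*Case $\varphi/\Phi<\kappa<1$.* By Lemma 5 it suffices to prove (B.8) with $g_0$ in place of $s_5$. If $y_0<b-r$, then $g_0>\tanh(r/2)>G$, and we are done. So let $y_0\ge b-r$.

The function $2y/\rho(y)$ is increasing and convex on $[0,R)$, and its derivative at $\mu$ is $N=(2+4\mu^2/X)/X$. We claim

$$\frac{2\mu}X-g\le(1+N\varphi)(g_0-g).$$

For $y_0\ge\mu$ this is clear, since then $g_0\ge2\mu/X\ge g$. For $y_0<\mu$ it follows from the two inequalities

$$\frac{2\mu}X-g_0\le N(\mu-y_0),\qquad g_0=\frac{b-y_0}{\varphi(b-y_0)}\ge\frac{b-y_0}\varphi=g+\frac{\mu-y_0}\varphi.$$

By (B.5), $2\mu/X-g=\varepsilon gW/X$. By (B.7),

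$$X(1+N\varphi)=W+\varphi\cdot(\omega+XN)\le W\Phi/\Lambda.$$

Hence $g_0-g\ge\varepsilon g\Lambda/\Phi\ge\varepsilon g(1-\kappa)$.

**Step 4: proof of (B.7).** Put $j=Gb$. Then $4\mu^2/X\le4\mu^2/\tau=2\omega j$, and

$$2+\omega+2\omega j\le\frac{1+\omega}2\max(4,\,3+2j).$$

By (B.5) it suffices to show $\Lambda\le\tau/\max(4,3+2j)$.

*Case $j\le1/2$.* Under the weight which defines $\Phi$, the variable $z^2$ has a decreasing density, proportional to $\lambda(z)/\varphi(z)$. Its mean is thus at most $(d^2+(R+b)^2)/2=R^2+b^2$. By (B.2),

$$6\Lambda\le R^2+b^2-r^2=\tau+2b\mu=\tau(1+j)\le\tfrac32\tau.$$

*Case $j>1/2$.* Let $c=\log2-\frac12$ and $V(z)=4\log2+cz^2$. The function $V(z)\lambda(z)-\int_z^\infty x\lambda(x)\,\mathrm dx$ vanishes at $0$ and at $\infty$. Its derivative is

$$\lambda(z)\tanh(z/2)\,\big(2\log2\cdot\varphi(z)-V(z)\big).$$

The last factor is concave in $z^2$ and vanishes at $0$, so it can change sign only from plus to minus. The function is therefore non-negative. As $\varphi(z)$ is increasing, we obtain

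$$\Phi\le\frac1{\lambda(d)}\int_d^\infty x\lambda(x)\,\mathrm dx\le V(d),\qquad\text{so}\qquad\Lambda\le c(d^2-r^2)+V(r)-\varphi.$$

Next we show

$$V(r)-\varphi\le\frac{r+\delta}{4G}.\tag{B.9}$$

By (B.6) the right side equals $\frac{1+1/\theta}{4(1+\varepsilon)}\varphi\ge\frac{2+\varepsilon}{4(1+\varepsilon)}\varphi$. This is at least $\frac25\varphi$ for $k\ge4$, and it is $\frac38\varphi$ for $k=3$.

Put $\zeta=r^2/\varphi$. By (B.5), $\zeta(1-\theta^2)=\varepsilon\omega/(1+\varepsilon)$, so (B.6) gives $\zeta<(1+\varepsilon)/(2+\varepsilon)\le2/3$. Since $\varphi\le2+r^2/6$, it follows that $r^2<3/2$. Hence

$$\varphi\ge2+0.1625\,r^2,\qquad\text{while}\qquad V(r)\le2.7726+0.1932\,r^2.$$

Thus $V(r)\le\frac75\varphi$, which settles $k\ge4$. Also $V(r)\le\frac{11}8\varphi$ if $r^2\ge4/5$. For $k=3$ we have $\zeta\theta^2=g\delta=j(1-\omega)/2$, and so

$$\zeta(1+\theta^2)=\frac\omega2+j(1-\omega)>\frac12.$$

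With $\theta<1/2$ this gives $\zeta>2/5$ and $r^2>4/5$. This proves (B.9).

Finally $\tau=d^2-r^2+2b(d+\delta)$, and in particular $Gd=2\mu d/\tau<1$. As $c<1/3$ and $3+2j<8j$,

$$(3+2j)\,c\,(d^2-r^2)\le d^2-r^2+2b(d-r),\qquad(3+2j)\,\frac{r+\delta}{4G}\le2b(r+\delta).$$

Adding these inequalities gives $(3+2j)\Lambda\le\tau$. ∎

### Proof of Lemma 4

For $R=0$ we have $S(r)=1+kr^2$. Let $0<R\le b<\infty$. The bounds below do not depend on $b$, so they persist for $b=\infty$.

**Step 1.** This step holds for any intensity function. The matrix $\boldsymbol M(\sigma_r)$ is block diagonal, with a $2\times2$ block $\boldsymbol A_r$ and a block $c_r\mathbb I$ of size $k-1$. As $k\ge3$, the density of $rT$ is at most $\gamma/r$. Moreover $r^2-t^2\le r^2(1-t^2)$. Hence

$$\boldsymbol A_r\preceq\boldsymbol A_1/r,\qquad c_r\le rc_1.\tag{B.10}$$

With the maximum taken over affine functions $\ell\ne0$,

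$$S(r)=\mathbb E\,\psi_1(rT)+(k-1)\frac{c_r}{c_1},\qquad\psi_1(t)=\max_\ell\frac{q(Rt)\ell(t)^2}{\mathbb E[q(RT)\ell(T)^2]}.\tag{B.11}$$

**Step 2: $r\ge0.3$.** For $0\le y\le R$ put $C=\cosh y$ and $B=\cosh b\ge C$. Then $\bar q(y):=q(y)+q(-y)=(1+BC)/(B+C)^2$, and

$$\frac{y\bar q'(y)}{\bar q(y)}=y\sinh y\Big(\frac B{1+BC}-\frac2{B+C}\Big)\ge-\frac{C^2-1}{C(1+C^2)}\ge-\frac13.$$

Here we used that the bracket increases with $B$, that $y\le\sinh y$, and that

$$C(1+C^2)-3(C^2-1)=(C-2)^2(C+1)+C-1\ge0.$$

So $\bar q(ry)\le r^{-1/3}\bar q(y)$. The $k\times k$ submatrix of $\boldsymbol M(\sigma_r)$ which belongs to the slopes is diagonal, and its entries involve $q$ only through $\bar q$. It is therefore at most $r^{5/3}$ times that of $\boldsymbol M(\sigma)$. In particular $c_r\le r^{5/3}c_1$.

By the Courant–Fischer theorem, $k$ eigenvalues of $\boldsymbol M(\sigma)^{-1}\boldsymbol M(\sigma_r)$ are at most $r^{5/3}$. By (B.10) the remaining one is at most $1/r$. Thus $S(r)\le1/r+kr^{5/3}$. This bound is convex in $r$, equals $p$ at $r=1$, and is less than $3.34+0.135k<p$ at $r=0.3$.

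**Step 3: an inequality on intervals.** We show that for $0<h\le b'$ and affine $\ell$

$$\frac1{2h}\int_{-h}^h\ell(x)^2\lambda(x-b')\,\mathrm dx\ge\frac13\,\ell(0)^2\lambda(b').\tag{B.12}$$

We may assume $\ell(0)=1$. By the Cauchy–Schwarz inequality

$$\ell(x)^2\lambda(x-b')+\ell(-x)^2\lambda(-x-b')\ge\frac1{1+\cosh b'\cosh x}\ge\frac{2\lambda(b')}{\cosh x}.$$

The mean of $1/\cosh x$ over $[0,h]$ decreases in $h$, and $\int_0^{4.5}\mathrm dx/\cosh x>1.5$. This proves (B.12) for $h\le4.5$.

Let $h\ge4.5$, and let $m$ and $v$ be the mean and the variance of the density proportional to $\lambda(x-b')$ on $[-h,h]$. By (B.1) the minimum over $\ell$ of the left side of (B.12), divided by $\lambda(b')$, is

$$\frac{\sinh h}h\cdot\frac{1+\cosh b'}{\cosh h+\cosh b'}\cdot\frac v{v+m^2}.$$

The middle factor exceeds $1/2$. Lemma 2 and the limit $b'\to\infty$ give $v\ge1-h^2/\sinh^2h\ge0.98$. Since $\lambda(x-b')$ increases and $e^{-x}\lambda(x-b')$ decreases, $0\le m\le h\coth h-1\le h-0.99$. So the product is at least

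$$\frac{\sinh h}{2h}\cdot\frac{0.98}{0.98+(h-0.99)^2}.$$

This exceeds $0.36$ at $h=4.5$, and its logarithmic derivative is at least $1-1/h-2/(h-0.99)>0$.

**Step 4: $r\le0.3$.** For $|t|<a\le1$ apply (B.12) with $h=R(a-|t|)$ and $b'=b-Rt\ge h$. This gives

$$\int_{-a}^a\ell(x)^2q(Rx)\,\mathrm dx\ge\tfrac23(a-|t|)\,\ell(t)^2q(Rt).$$

As $k\ge3$, the density $\gamma$ is a mixture of indicator functions of intervals $[-a,a]$. Mixing yields $\psi_1(t)\le3/\bar F(|t|)$ with $\bar F(x)=\mathbb P(|T|>x)$. By (B.11) and Step 2,

$$S(r)\le3\,\mathbb E\frac1{\bar F(0.3\,|T|)}+0.135\,(k-1).$$

For $k=3$ the variable $|T|$ is uniform, and the bound is $-10\log0.7+0.27<3.84<p$.

For $k\ge4$ we use that $\bar F$ is log-concave, because $\gamma$ is. Hence $\bar F(0.3x)\ge\bar F(x)^{0.3}$. Since $\bar F(|T|)$ is uniform on $[0,1]$, the bound is at most $3/0.7+0.135(k-1)<p$. ∎

### Proof of Theorem 3

(a) Let $E^*$ be the infimum of $E$ over $\mathcal B$. By Theorem 2 and (B3) it is approached along a sequence in $\mathcal B$ with $b\ge R$. By (B2) we may assume that $(b,R)$ converges to $(b^*,R^*)$ with $R^*\le b^*\le\infty$. Then $E^*=E(b^*,R^*)>0$.

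Let $\xi$ have efficiency at least $E^*$ on $\mathcal B$. By (B1) and continuity, its efficiency at $(b^*,R^*)$ is at least $E^*$ for every direction of the slope. So the left side of (4.1) is at least $1$. By Lemma 4 the right side is at most $1$. Equality throughout has three consequences:

- The efficiency of $\xi$ at $(b^*,R^*)$ equals $E^*$ for every direction, so its infimum over $\mathcal B$ is $E^*$.
- The design $\xi$ is concentrated on the sphere.
- At $(b^*,R^*)$ we have $\boldsymbol M(\xi)=\boldsymbol M(\sigma)$ for every direction.

The first two prove (a).

(b) We first show that $E(\infty,R)$ decreases in $R$. For the intensity $e^{Rx_1}$ its logarithmic derivative is $m-m_*$. Here $m_*=(1+kt_R)/p>0$, and $m$ is the mean of $x_1$ under the probability measure $\nu=\psi\sigma/p$, with $\psi$ the sensitivity function of $\sigma$.

The $x_1$-marginal of $p\nu$ is the sum of both marginals of $h_2$ and of $(k-1)h_1$, where $h_1$ and $h_2$ are the probability densities

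$$h_1(t)\propto e^{Rt}(1-t^2)\gamma(t),\qquad h_2(t,t')\propto(t-t')^2e^{R(t+t')}\gamma(t)\gamma(t').$$

Integrate $\partial_t[(1-t^2)h_1]$ and $\partial_t[(1-t^2)h_2]+\partial_{t'}[(1-t'^2)h_2]$. This shows that $R(1-t^2)-pt$ has mean zero under each of these marginals. Hence $pm=R\int(1-x_1^2)\,\mathrm d\nu\le R(1-m^2)$.

On the other hand, Theorem 1(b) gives $2m_*=R(1-m_*)(1+t_R)$, and $k(1+t_R)=k-1+pm_*\ge(k-1)(1+m_*)$. For $k\ge3$ it follows that

$$\frac{m_*}{1-m_*^2}\ge\frac{R(k-1)}{2k}>\frac Rp\ge\frac m{1-m^2}.$$

So $m<m_*$.

For $\mathcal B(\infty,R)$ we may therefore take $(b^*,R^*)=(\infty,R)$. The formula for $E^*$ follows from Theorem 1(b), (3.1) and $\det\boldsymbol M(\sigma)=(LL''-L'^2)(L'/R)^{k-1}$.

By the third consequence in (a), a maximin design $\xi$ satisfies $\int e^{R\boldsymbol e^\top\boldsymbol x}(\xi-\sigma)(\mathrm d\boldsymbol x)=0$ for all unit vectors $\boldsymbol e$. By the Funk–Hecke theorem and Rodrigues' formula, this kernel acts on spherical harmonics of degree $n$ as a positive multiple of

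$$R^n\int_{-1}^1e^{Rt}(1-t^2)^n\gamma(t)\,\mathrm dt>0.$$

So $\xi-\sigma$ annihilates all spherical harmonics, and $\xi=\sigma$. ∎

### Proof of Theorem 4

Let $K=\max_zz^2\lambda(z)^3$. We consider sequences with $R\to\infty$ and $b/R\to c\in[0,\infty]$.

*Case $c<1$.* We have $R^2D^*\to K(1-c^2)$. Indeed, by continuity we may assume $b>0$ and use Lemma 1. In the pole case the determinant is $O(q(R))$, which is exponentially small. For weights $(1\mp\theta)/2$ at $b\pm r$,

$$R^2\det\boldsymbol M=(1-\theta^2)\,r^2\lambda(r)^3\big(1-b^2/R^2+O(r/R)\big),$$

and the supremum of this expression has the stated limit.

The substitution $z=Rx_1-b$, together with $\int\lambda=1$, $\int z\lambda=0$ and $\int z^2\lambda=\pi^2/3$, gives

$$R^5\det\boldsymbol M(\sigma)\to\frac{\pi^2}3\cdot\frac{1-c^2}{(\pi\sqrt{1-c^2})^3},\qquad R^5\det\boldsymbol M(\xi_A)\to\frac{\pi^2}3\cdot\frac{1-c^2}{16}.$$

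So $R\,E(0,R)\to\kappa:=(3\pi K)^{-1/3}$, while $R\,\mathrm{Eff}_D(\xi_A)\to(\pi^3/16)^{1/3}\kappa>1.24\,\kappa$.

*Case $c\ge1$.* We show $R\,E(b,R)\to\infty$. The inequality between the geometric and the arithmetic mean gives $E\ge p/\max\psi$, where $\psi$ is the sensitivity function of $\sigma$. The maximum is attained on the circle, and

$$\psi(\boldsymbol x)=\max_\ell\frac{q(Rx_1)\,\ell(\boldsymbol x)^2}{\int q\ell^2\,\mathrm d\sigma},$$

with $\ell$ running over the non-zero affine functions. Fix a small $\eta>0$ and let $R$ be large.

If $x_1<1-\eta$, then $q(Rx_1)$ is at most $4e^{-R\eta/2}$ times the minimum of the intensity on the fixed arcs $\{1-\eta/2\le x_1\le1-\eta/4\}$. So $\psi\to0$ uniformly for these points.

If $x_1\ge1-\eta$, take the arc of length $1/(R\sqrt\eta)$ centred at $\boldsymbol x$. On it the predictor differs from its value at $\boldsymbol x$ by at most $1$, so the intensity is at least $q(Rx_1)/e$. Moreover $\ell(\boldsymbol x)^2$ is at most an absolute constant times the mean of $\ell^2$ over the arc. This follows from the equivalence of norms on quadratic polynomials, because $(1+u^2)\ell$ is such a polynomial in the tangent $u$ of half the angle from $\boldsymbol x$. Hence $\psi(\boldsymbol x)\le CR\sqrt\eta$ with an absolute constant $C$.

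Since $\eta$ was arbitrary, $\max\psi=o(R)$.

*Conclusion.* The efficiency of $\xi=0.9\,\xi_A+0.1\,\sigma$ is at least $0.9\,\mathrm{Eff}_D(\xi_A)$ and at least $0.1\,E$. For bounded $R$ the efficiency $E$ is bounded away from zero. Passing to subsequences of parameters, we get

$$\liminf_{R_{\max}\to\infty}R_{\max}\inf_{\mathcal B(\infty,R_{\max})}\mathrm{Eff}_D(\xi,\boldsymbol\beta)>1.1\,\kappa.$$

The minimal efficiency of $\sigma$ is at most $E(0,R_{\max})\sim\kappa/R_{\max}$. ∎

### Proof of Theorem 5

Rescaling $\lambda$ and $\boldsymbol\beta$ preserves (B1)–(B3), so we may assume $\lambda(0)=1$ and $\lambda(1)=1/e$. Then $\lambda\ge1/e$ on $[-1,1]$, and $\lambda(z)\le e^{1-|z|}$. Below, $c$ and $C$ are positive absolute constants which may change from line to line, and $k$ is large. We use $\gamma(t)\ge c\sqrt k$ for $|t|\le2/\sqrt k$, and $\gamma(t)\le C\sqrt k\,(1-t)$ on $[-1,1]$.

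Call a parameter *good* if $S\le p$ on $[0,1]$. By (4.1) and (B1), the minimal efficiency of any design on $\mathcal B$ is at most the efficiency of $\sigma$ at any good parameter in $\mathcal B$. So it suffices to show that the other parameters do not affect the infimum of $E$.

**Step 1: parameters which are not good.** Those with $R=0$ are good, so let $R>0$. By (B.10), $S(r)\le2/r+(k-1)r\le p$ for $r\ge2/(k-1)$. For smaller $r$, (B.11) gives

$$S(r)\le2+\max_{|t|\le2/(k-1)}\psi_1(t).$$

Start at such a point $t$ and move towards and beyond $b/R$. The intensity stays above $q(Rt)/e$ over a distance

$$l=\min\big(k^{-1/2},\ |b/R-t|+1/R\big).$$

Since $\int_0^l\ell^2\ge l\,\ell(0)^2/4$ for affine $\ell$, we get $\psi_1(t)\le C/(l\sqrt k)$. If the parameter is not good, then $l\le Ck^{-3/2}$ for some such $t$. For large $k$ this implies

$$R\ge ck^{3/2}\qquad\text{and}\qquad b/R\le3/k.\tag{B.13}$$

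**Step 2: the efficiency under (B.13).** Efficiencies do not depend on the basis of the regressors. Use $(1,z,\sqrt k\,x_2,\dots,\sqrt k\,x_k)$ with $z=Rx_1-b$. Restricting the integral to $|z|\le1$ gives $\boldsymbol M(\sigma)\succeq c(\sqrt k/R)\,\mathbb I$. Every design satisfies $\operatorname{tr}\boldsymbol M\le\max_z\lambda(z)(1+z^2+k)\le Cp$. Hence

$$E(b,R)\ge c\sqrt k/R.$$

**Step 3: the efficiency for the same $R$ and $b'\ge R$.** Now let $q(y)=\lambda(y-b')$. By log-concavity there is $w\in(0,1/R]$ with $q(R-Rw)=q(R)/e$. With $z=(1-x_1)/w\ge R(1-x_1)$ the intensity is at most $q(R)e^{1-z}$ on the ball.

Use the regressors $(1,z,\sqrt{k/w}\,x_2,\dots,\sqrt{k/w}\,x_k)$. The design with equal weights on the pole $z=0$ and on the orbit $z=1$ has $\boldsymbol M\succeq c\,q(R)\,\mathbb I$. Estimating $\det\boldsymbol M(\sigma)$ by the trace gives

$$E(b',R)\le\frac Cp\int e^{-z}(1+z^2+2kz)\,\mathrm d\sigma\le C\,\mathbb E\,e^{-R(1-T)/2}\le C\sqrt k/R^2.$$

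For large $k$ and $R\ge ck^{3/2}$ this is smaller than the bound in Step 2.

Parameters with $b'\ge R$ are good by (B.13). So by (B3), for every parameter in $\mathcal B$ which is not good there is a good one in $\mathcal B$ at which $\sigma$ is less efficient. ∎
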